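# Igniting Participation with Movable Anchors: A Budget Bound for the $d$-Core of Every Network, with Optimal Exponent for $k=3$ and Even $k\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network participation game, a player joins an activity exactly when at least $k$ neighbors do. We ask how many anchors a principal must pay at one time to lead best-responding players from zero participation to a self-sustaining state, if anchors can be reassigned whenever play settles. For fixed $k\ge3$ and large $d$, we prove that $(1+nd^{-\gamma_k})(\log d)^{O(1)}$ anchors ignite the whole $d$-core of every $n$-player network. When $k=3$ or $k$ is even, $\gamma_k=k/(k-2)$, and this exponent is optimal. For odd $k\ge5$ we obtain a slightly smaller exponent. With anchors chosen only once, the worst-case cost is of order $n/d$. The principal is assumed to know the network, and her computing time is unrestricted. The proof also shows that every graph of large average degree $d$ has a subgraph of minimum degree at least $k$ on at most $(1+nd^{-\gamma_k})(\log n)^{O(1)}$ vertices.

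## I. Introduction

How does a collective activity get started when nobody wants to be the first to join? In the threshold model [2], the largest equilibrium is the $k$-core of the network [3], but zero participation is an equilibrium too. Luqman and Jaleel [1] stress that a useful theory has to start from the empty state. They introduce a principal who pays a limited number of *anchors* to participate and moves these payments between players over time. Their evidence for the value of reassignment comes from simulations. We ask what budget such a principal needs.

Interventions chosen in advance are well studied; see [6], [7] for recent work. On a network of minimum degree $d$, some set of at most $kn/(d+1)$ fixed anchors activates everyone [4], and disjoint cliques need that many. On an Erdős–Rényi network the optimum has order $nd^{-k/(k-1)}/\log d$ over a wide range of mean degrees [5].

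Reassignment changes the problem. A principal can anchor a small group in which everyone has $k$ neighbors, release it, and move on. This leads to the extremal question, going back to Erdős, Faudree, Rousseau and Schelp [8], of how small a subgraph of minimum degree $k$ a graph must contain. Two earlier results are closest to ours.

- Janzer, Sudakov and Tomon [9] proved a conjecture of Feige and Wagner by finding subgraphs of *average* degree $k$ on about $nd^{-k/(k-2)}$ vertices. Such a subgraph may unravel. To guarantee minimum degree $k$ one applies their theorem with average degree $2k-2$, which gives the exponent $(k-1)/(k-2)$.
- Janzer found $k$-regular subgraphs of bounded size for even $k$ [10] and for $k=3$ [11], in the dense range $d\ge n^{1-2/k+\varepsilon}$.

We obtain the optimal exponent for $k=3$ and all even $k\ge4$, at every sufficiently large degree. The table compares budgets, ignoring logarithmic factors.

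| Anchors and network | $k=3$ | even $k\ge4$ |
|---|---|---|
| Fixed, worst network [4] | $n/d$ | $n/d$ |
| Fixed, random network [5] | $n/d^{3/2}$ | $nd^{-k/(k-1)}$ |
| Movable, every network, using [9] | $n/d^{2}$ | $nd^{-(k-1)/(k-2)}$ |
| Movable, every network, this paper (optimal) | $n/d^{3}$ | $nd^{-k/(k-2)}$ |

Thus movable anchors on the worst network are polynomially cheaper than the best fixed anchors on a random one. For these $k$, random networks are essentially the hardest to ignite.

The proof produces many small subgraphs whose dissatisfied members all lie in one small set. It borrows three ideas. We work in an auxiliary graph on $r$-subsets, as in the Kikuchi method for the hypergraph Moore bound [12]. We control coincidences by reflection, following Conlon and Lee [13] and Janzer and Sudakov [14]. We extract a common kernel, as in work on sunflowers [15]. Here the reflection is applied to individual members of the $r$-subsets, with $r$ chosen extremally, and a Gibbs sampler then generates the subgraphs.

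Section II defines the model. Section III states the main results and reduces them to a counting statement, which Section IV proves. Section V treats Erdős–Rényi networks and gives the lower bound. Section VI concludes.

## II. Setup

Fix $k\ge3$. The constants $c,C>0$ depend only on $k$ and may change between occurrences. Logarithms are natural.

The $n$ players are the vertices of a simple graph $G$. In the game of [1], abstaining pays zero. Participating pays a positive amount if at least $k$ neighbors participate, and a negative amount otherwise. We study best response, the zero-noise case of the learning rule in [1]. The *$d$-core* is the largest subgraph of minimum degree at least $d$.

**Definition II.1.** A *campaign with budget $B$* starts with no participants and runs in phases. In each phase the principal names at most $B$ anchors, who prefer to participate regardless of their neighbors. Players then best respond one at a time until nobody wishes to change. The last phase has no anchors. The campaign *ignites* the players who participate at its end.

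Every phase terminates. Each anchor moves at most once, and every other move raises $e(S)-(k-\frac12)|S|$, where $S$ is the set of participants and $e(S)$ counts its edges. Our upper bounds hold for every order of revisions. Our lower bound holds even if the principal chooses the order.

We use one elementary observation.

> **Persistence.** Suppose all members of $Y$ participate at the start of a phase, and each is an anchor or has $k$ neighbors in $Y$. Then no member of $Y$ leaves during that phase.

For a set $F$ of edges, $V(F)$ is the set of vertices it touches. Its *boundary* $\partial F$ is the set of vertices whose degree in $F$ lies between $1$ and $k-1$.

## III. Campaign Design on Arbitrary Networks

### A. Main Results

Define
$$
\gamma_k=\frac{k}{k-2}\quad(k\text{ even}),\qquad
\gamma_k=\frac{(k+3)(k-1)}{k^2-5}\quad(k\text{ odd}).
$$
In particular $\gamma_3=3=k/(k-2)$. For odd $k\ge5$ there is a gap: for example, $\gamma_5=8/5$, while $k/(k-2)=5/3$.

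**Theorem III.1.** *For every $n$-player network and every integer $d\ge C$, some campaign with budget at most*
$$(1+nd^{-\gamma_k})(\log d)^C$$
*and $O(n\log n)$ phases ignites the whole $d$-core. In particular, it ignites everyone if the minimum degree is at least $d$.*

**Theorem III.2.** *Every $n$-vertex graph of average degree at least $d\ge C$ has a nonempty subgraph of minimum degree at least $k$ on at most $(1+nd^{-\gamma_k})(\log d)^C\log n$ vertices.*

Section V shows that neither theorem holds with an exponent larger than $k/(k-2)$. Both rest on the following count.

**Proposition 1.** *Let $G$ be a nonempty graph with at most $n$ vertices and minimum degree at least $d\ge C$. Then there are an integer $s$ with $2\le s\le(1+nd^{-\gamma_k})(\log d)^C$, a set $X$ of at most $s$ vertices, and more than $(16k)^s$ distinct edge sets $F$ with $|F|\le s$ and $\partial F\subseteq X$.*

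### B. Anchor Selection

While $X$ is anchored, each of these subgraphs sustains itself once activated. The next proposition shows that a few of them together contain a group that needs no anchors.

**Proposition 2.** *Let $s\ge2$ and $|X|\le s$. Let $\mathcal F$ be a family of more than $(16k)^s$ edge sets $F$ with $|F|\le s$ and $\partial F\subseteq X$. Then the union of some $O(\log s)$ members of $\mathcal F$ contains a nonempty subgraph of minimum degree at least $k$.*

*Proof.* We shrink $\mathcal F$ while maintaining a set $F_0$ of edges common to all its members. Initially $F_0=\emptyset$. Write $X'=X\cup V(F_0)$, and apply the following operations for as long as possible.

1. If an edge outside $F_0$ belongs to at least a fraction $1/(2k)$ of the members, keep only those members and add the edge to $F_0$.
2. If some $v\in X'$ is touched by $F\setminus F_0$ for some members $F$ but not for others, keep the larger of the two classes.

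The first operation occurs at most $s$ times. After the second is applied at $v$, it cannot recur there until an edge at $v$ enters $F_0$. So it occurs at most $|X|+2s\le3s$ times. The family shrinks by a factor of at most $(2k)^s2^{3s}=(16k)^s$. Hence at least two members remain, and one of them has $F\setminus F_0\neq\emptyset$.

Take that member together with $kj$ independent uniform samples from the remaining family. Let $W$ be the union of their sets $F\setminus F_0$. Every vertex of $V(W)\setminus X'$ has degree at least $k$ in $W$.

A vertex $v\in X'$ is touched either by none of the sets $F\setminus F_0$ or by all of them. In the latter case, suppose fewer than $k$ edges have been collected at $v$ so far. The next sample avoids all of them with probability at least $1/2$, and then it adds a new one. So $v$ ends with fewer than $k$ edges with probability at most $k2^{-j}$. Since $|X'|\le3s$, some $j=O(\log s)$ gives minimum degree at least $k$ with positive probability. ∎

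*Proof of Theorems III.1 and III.2.* A graph of average degree $d$ has a subgraph of minimum degree at least $d/2$. Propositions 1 and 2, applied to that subgraph, give Theorem III.2.

For Theorem III.1, let $S$ be the current equilibrium without anchors, initially empty. Let $G'$ be the part of the $d$-core outside $S$, and suppose it is nonempty. A nonparticipant has fewer than $k$ neighbors in $S$, so $G'$ has minimum degree at least $d-k+1\ge d/2$. Apply the two propositions to $G'$. They give $X$ and edge sets $F_1,\dots,F_m$, with $m=O(\log n)$, whose union contains a subgraph $W$ of minimum degree at least $k$.

In the $i$th of the next $m$ phases, anchor $X\cup V(F_i)$. This set has at most $3s$ members. By persistence, all of $S\cup X\cup V(F_1)\cup\dots\cup V(F_i)$ participates after that phase. Then run a phase with no anchors. The set $S\cup V(W)$ persists, so the equilibrium has grown. At most $n$ repetitions exhaust the $d$-core. ∎

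## IV. Analysis: Many Subgraphs with a Common Boundary

This section proves Proposition 1.

### A. Configurations

We may assume that all degrees lie in $[d,2d]$. Indeed, let each vertex select $d$ of its edges, and discard the edges that nobody selected. Split each vertex of resulting degree $D$ into $\lfloor D/d\rfloor$ copies with degrees in $[d,2d]$. This at most doubles the number of vertices. When the copies are merged again, distinct edges stay distinct, and the boundary of an edge set lies in the image of its former boundary. From now on, $n$ is the number of vertices after splitting.

We use a fixed bipartite *pattern* $H$, with left vertices $a_1,\dots,a_h$ and right vertices $b_1,\dots,b_h$.

- For even $k$, let $h=k/2$ and $H=K_{h,h}$.
- For odd $k$, let $h=(k+3)/2$, and join $a_i$ to $b_j$ exactly when $i\ne j$.

Let $g$ be the number of edges of $H$. In both cases $g\ge2h$ and
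$$\gamma_k=\frac{g-h}{g-2h+1}\in(1,3].$$

A *twin pair* $(P,P')$ is defined as follows. For even $k$, it consists of two distinct singletons on the same side. For odd $k$, it is $P=\{a_i,b_j\}$ and $P'=\{a_j,b_i\}$ with $i\neq j$. No edge joins $P$ to $P'$. A side-preserving automorphism $\iota$ exchanges $P$ and $P'$ and fixes all other vertices, which we call *fixed*.

A *configuration of size $r$* consists of:

- an $r$-set $L_u\subseteq V(G)$, called a *layer*, for each vertex $u$ of $H$;
- a bijection between $L_u$ and $L_v$ for each edge $uv$ of $H$, pairing only vertices that are adjacent in $G$.

Different layers may overlap. Paired vertices are *partners*. Let $Z_r$ count the configurations, with $Z_0=1$.

For a twin pair, the *$P$-half* of a configuration consists of the layers indexed by $P$ and the bijections on edges touching $P$. The *mirror* is everything outside the two halves. In a uniform configuration, given the mirror, the two halves are independent and uniform, and $\iota$ identifies their distributions.

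Both patterns are weakly norming and therefore satisfy Sidorenko's inequality ([16], [17, Ch. 14]; see also [13]). That is, if $M$ is a symmetric nonnegative $N\times N$ matrix whose entries sum to $E$, then
$$\sum_{\varphi:V(H)\to[N]}\ \prod_{uv\in E(H)}M(\varphi(u),\varphi(v))\ \ge\ N^{2h}(E/N^2)^g.\tag{1}$$

### B. Choosing the Layer Size

Let $\lambda$ be a large constant, fixed in Section IV-D, and let $d$ be large in terms of $\lambda$. Put
$$\Sigma=n(2d)^h,\qquad \tau_i=\lceil\log(en/i)\rceil,\qquad K_i=\tau_i^\lambda,\qquad r_0=\lceil nd^{-\gamma_k}(\log d)^{\lambda+1}\rceil .$$
Since $n>d$ and $\gamma_k>1$, we may assume $r_0\le n/(4h+1)\le n/8$.

**Proposition 3.** *There is an $r$ with $1\le r\le r_0$ such that*
$$\frac{\Sigma Z_{r-1}}{Z_r}\le\frac r{K_r}\qquad\text{and}\qquad\frac{\Sigma^r}{r!\,Z_r}\le K_r^{-r}.\tag{2}$$

*Proof.* Index $M$ by the $r$-subsets of $V(G)$, and let $M(L,L')$ count the bijections from $L$ to $L'$ along edges. The left side of (1) is then $Z_r$, and $N\le n^r/r!$.

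The sum $E$ counts sets of $r$ directed edges with distinct tails and distinct heads. There are at least $nd$ directed edges, and each choice excludes at most $4d$ of them. So $E\ge(nd/2)^r/r!$ for $r\le n/8$. By (1) and $r!\ge(r/e)^r$,
$$\frac{r!\,Z_r}{\Sigma^r}\ge\Big(\frac{(d/2)^g}{(2d)^h}\Big)^r\Big(\frac{r!}{n^r}\Big)^{g-2h+1}\ge\Big[c\,\big(d^{\gamma_k}r/n\big)^{g-2h+1}\Big]^r .$$
At $r=r_0$ this is at least $[c(\log d)^{\lambda+1}]^{r_0}$.

The average of $\tau_1,\dots,\tau_{r_0}$ is at most $3+\log(n/r_0)\le4\log d$. Hence $K_1\cdots K_{r_0}\le(4\log d)^{\lambda r_0}$. The function
$$\Psi(r)=\frac{r!\,Z_r}{\Sigma^rK_1\cdots K_r}$$
therefore satisfies $\Psi(r_0)>1=\Psi(0)$. Let $r$ maximize $\Psi$ on $\{0,\dots,r_0\}$, so that $r\ge1$. The first inequality in (2) is $\Psi(r)\ge\Psi(r-1)$. The second follows from $\Psi(r)\ge1$, because $K_i$ is nonincreasing. ∎

Fix this $r$. Write $\tau=\tau_r\ge4$, $K=\tau^\lambda$ and $\theta=4^{-h}$.

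### C. Folds Are Rare

For a two-edge path $v,u,v'$ in $H$, a *fold* is a vertex of $L_u$ whose partners in $L_v$ and $L_{v'}$ are the same vertex of $G$.

**Proposition 4.** *In a uniform configuration, the expected number of folds on any given two-edge path is at most $rK^{-\theta}$. The probability that the path has $r$ folds is at most $K^{-\theta r}$.*

*Proof.* Let $J$ be a nonempty set of edges of $H$. A *$J$-star* consists of a vertex $x$ of $G$ and a vertex $y_b$ for each right vertex $b$ touched by $J$, such that every edge $ab\in J$ pairs $x\in L_a$ with $y_b\in L_b$. A $J$-star is determined by $x$. Let $\xi_J\le r$ be the number of $J$-stars.

All two-edge paths of $H$ are equivalent under automorphisms. It therefore suffices to treat $J_0=\{a_1b_h,a_2b_h\}$, for which $\xi_{J_0}$ is the number of folds.

*Step 1: the full pattern.* There are at most $\Sigma$ candidates for an $H$-star. Deleting an $H$-star leaves a configuration of size $r-1$. A configuration with $r$ such stars is determined by them. Thus (2) gives
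$$\mathbb E\,\xi_H\le r/K,\qquad \mathbb P(\xi_H=r)\le K^{-r}.\tag{3}$$

*Step 2: reflection.* Given a twin pair, let $J^+$ consist of the edges of $J$ that avoid $P'$, and $J^-$ of those that avoid $P$. Put $J'=J^+\cup\iota J^+$. Call the pair *admissible* for $J$ if:

- $J^+$ touches some fixed left vertex $a$;
- every fixed right vertex touched by $J^+$ is also touched by $J^-$.

We claim that admissibility implies
$$\frac{\mathbb E\,\xi_{J'}}r\ge\Big(\frac{\mathbb E\,\xi_J}r\Big)^2,\qquad \mathbb P(\xi_{J'}=r)\ge\mathbb P(\xi_J=r)^2.\tag{4}$$

Condition on the mirror. Let $z$ range over tuples consisting of a vertex $x\in L_a$ and a vertex $y_b$ for each fixed right vertex $b$ touched by $J^+$. Let $q^\pm(z)$ be the conditional probability that $z$ extends to a $J^\pm$-star. If $J^-$ is empty, then $z=x$, and we set $q^-(z)=1$.

For each $x$, at most one $z$ extends to a $J^-$-star. Hence $\sum_zq^-(z)^2\le\sum_zq^-(z)\le r$. The two halves are independent and identically distributed, so
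$$\mathbb E\,\xi_J\le\mathbb E\sum_zq^+(z)q^-(z),\qquad \mathbb E\,\xi_{J'}=\mathbb E\sum_zq^+(z)^2 .$$
Cauchy–Schwarz gives the first part of (4).

For the second part, replace $z$ by a list containing one tuple for every $x\in L_a$, and let $q^\pm$ be the probability that all tuples in the list extend. Now $\sum q^-\le1$, and the same argument applies.

*Step 3: from $J_0$ to $H$.* First, for each further neighbor $a_l$ of $b_h$, use the twin pair with $a_2\in P$ and $a_l\in P'$. It is admissible because both ends of $a_1b_h$ are fixed, and it adds the edge $a_lb_h$. This produces all edges at $b_h$.

Next, for $l=1,\dots,h-1$, use the twin pair with $b_h\in P$ and $b_l\in P'$. Before this step, $J$ consists of all edges at $b_h,b_1,\dots,b_{l-1}$. The vertex $b_h$ has a fixed neighbor, and $J^-$ contains $a_hb_j$ for every $j<l$. So the pair is admissible. The step adds all edges at $b_l$. It loses none, since for odd $k$ each dropped edge $a_hb_j$ returns as the image of $a_lb_j$.

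We reach $H$ in fewer than $2h$ steps. Now (3) and (4) prove the proposition. ∎

### D. Resampling

Partition $V(H)$ into *pieces*. These are singletons for even $k$, and the sets $\{a_i,b_{i+1}\}$, with indices modulo $h$, for odd $k$. Each piece has a twin.

Start from a uniform configuration. A *step* at a piece $P$ redraws the $P$-half uniformly, given everything else. A *sweep* makes one step at each piece, in a fixed order. Run $\tau$ sweeps. The configuration is uniform at all times.

Let $F$ be the set of all edges of $G$ ever used by a bijection. A sweep redraws each bijection at most twice, so at most $3g\tau$ bijections appear. Therefore
$$|F|\le s:=3g\tau r .$$
Since $r\log(en/r)$ increases with $r$ and $n/r_0\le d^3$, we have $s\le Cr_0\log d$. This is the bound required in Proposition 1.

*The boundary is small.* An *occurrence* is a member of a layer, from the moment that layer is drawn until it is next redrawn. Consider an occurrence created in one of the first $\tau-1$ sweeps. During its life, every other piece is redrawn exactly once.

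- For even $k$, it starts with $h$ partners and gains $h$ more.
- For odd $k$, it starts with $h-1$ partners and gains $h-2$ more.

In both cases it receives $k$ partners. Call it *bad* if two of them coincide.

A coincidence at creation is a fold, so Proposition 4 bounds these. For later coincidences, consider a step at $P$ and an edge $uv$ of $H$ with $v\in P$ and $u\notin P$. Then $u$ is fixed. For $x\in L_u$, let $q(x,y)$ be the probability, given the past, that its new partner in $L_v$ is $y$. This depends only on the mirror. Hence $\mathbb E\sum_{x,y}q(x,y)^2$ is the expected number of folds on the path $v,u,\iota(v)$, which is at most $rK^{-\theta}$. The expected number of $x$ whose new partner repeats an earlier one is therefore at most
$$k\,\mathbb E\sum_{x\in L_u}\Big(\sum_yq(x,y)^2\Big)^{1/2}\le krK^{-\theta/2}.$$

In total, the expected number of bad occurrences is at most $C\tau rK^{-\theta/2}$. This is at most $r/4$ when $\lambda$ is large. There are also $4hr$ occurrences that are initial or created in the last sweep. Every other occurrence has degree at least $k$ in $F$. So, with probability at least $3/4$,
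$$|\partial F|\le\ell:=(4h+1)r .\tag{5}$$

*There are many trajectories.* Suppose a step chooses among $m$ possible halves. Then $\mathbb E(1/m)$ is the probability that the two halves of a uniform configuration are images of each other under $\iota$. That event forces $r$ folds on a path $v,u,\iota(v)$, so $\mathbb E(1/m)\le K^{-\theta r}$. By Markov's inequality,
$$\mathbb P(m<K^{\theta r/2})\le K^{-\theta/2}.$$
There are between $\tau$ and $2h\tau$ steps. For large $\lambda$, all of them have $m\ge K^{\theta r/2}$ with probability at least $3/4$.

Call a trajectory *good* if this event and (5) both hold. Good trajectories have total probability at least $1/2$, and each has probability at most $K^{-\theta r\tau/2}$. So there are at least $\frac12K^{\theta r\tau/2}$ of them.

*Many edge sets share a boundary.* A trajectory is determined by its bijections, and each bijection is a set of $r$ directed edges of $F$. A given $F$ thus arises from at most
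$$\binom{2s}{r}^{3g\tau}\le(6eg\tau)^s$$
trajectories. The number of possible boundaries in (5) is at most $(en/\ell)^\ell\le e^{\ell\tau}\le e^s$. Consequently, some set $X$ with $|X|\le\ell\le s$ is the boundary of at least
$$\frac12\left(\frac{\tau^{\lambda\theta/(6g)}}{6e^2g\tau}\right)^{s}$$
distinct edge sets. Since $\tau\ge4$, this exceeds $(16k)^s$ for a sufficiently large $\lambda$ depending only on $k$. This proves Proposition 1. ∎

## V. Erdős–Rényi Networks

We now turn to the random networks simulated in [1]. They provide the lower bound. They also show that $k/(k-2)$ is the correct exponent on random networks for every $k\ge3$, up to powers of $\log n$.

**Theorem V.1.** *Fix $k\ge3$, and let $G=G(n,d/n)$ with $C\le d=d(n)\le n$. The following hold with probability tending to one.*

1. *If $nd^{-k/(k-2)}\to\infty$, then no campaign with budget at most $cnd^{-k/(k-2)}/\log d$ ignites any player. Moreover, every nonempty subgraph of minimum degree at least $k$ has at least $cnd^{-k/(k-2)}$ vertices.*
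2. *Some campaign with budget $O\big(\log n+n((\log n)/d)^{k/(k-2)}\big)$ ignites the whole $k$-core.*

With high probability $G$ has average degree at least $2d/3$, so its $\lfloor d/3\rfloor$-core is nonempty. Part 1 therefore shows that Theorems III.1 and III.2 are optimal up to logarithmic factors when $k=3$ or $k$ is even.

*Proof of part 1.* Let $s=\lfloor c_0nd^{-k/(k-2)}\rfloor$ for a small constant $c_0$. Consider a set of $j\le s$ players of whom at most $u\le j/3$ have fewer than $k$ neighbors in the set. It spans at least $k(j-u)/2\ge j$ edges. The expected number of such sets is at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{2dj}n\Big)^{k(j-u)/2}\le\Big(e^{-2}\sqrt{j/s}\Big)^j\Big(\frac n{2dj}\Big)^{ku/2}.$$

For $u=0$, the sum over $1\le j\le s$ tends to zero. This proves the assertion about subgraphs.

Now take $j=s$ and $u=2B$, where $B\le s/(3k\log d)$. Since $n/(2ds)\le d^3$, the bound is at most $e^{-s}$. So with high probability every $s$-set has more than $2B$ members with fewer than $k$ neighbors in it.

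Suppose a campaign with budget $B$ ignites someone. It then ends with more than $s$ participants. Consider the first phase that ends with at least $s$ participants. Let $Y$ be the set of players who have participated at some moment of this phase so far. It grows one player at a time. Each member is an anchor of this phase, is an anchor of the previous phase, or has $k$ neighbors in $Y$. When $|Y|=s$ we have a contradiction. ∎

*Proof of part 2.* We use the following theorem of Frankston, Kahn, Narayanan and Park [18]. Suppose a random set $F$ of at most $\ell$ edges satisfies $\mathbb P(F_0\subseteq F)\le q^{|F_0|}$ for every $F_0$. If $p\ge Cq\log\ell$ and $\ell\to\infty$, then $G(n,p)$ contains a possible value of $F$ with high probability.

Let $s$ be the least even integer above $\log n+n(C_1(\log n)/d)^{k/(k-2)}$, with $C_1$ large. If $s>n/2$, anchor everyone for one phase and then release them.

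Otherwise fix $s\lfloor n/s\rfloor\ge n/2$ players, and partition them uniformly into blocks of size $s$. On each block, independently place a uniform $k$-regular, $k$-edge-connected simple graph. Let $F$ be the union of these graphs.

Suppose $F_0$ has $f$ edges and $\mathbb P(F_0\subseteq F)>0$. Let $\rho$ be the number of edges in a spanning forest of $F_0$. By edge-connectivity, a component with $v<s$ vertices has at most $k(v-1)/2$ edges. A component with $s$ vertices has at most $ks/2$. Hence $\rho\ge\frac2k(1-\frac1s)f$.

The probability that every component lies inside a block is at most $(Cs/n)^\rho$. Given this, all its edges are present with probability at most $(C/s)^f$. The latter bound follows from the configuration model, which is simple and $k$-edge-connected with probability bounded away from zero [19]. Since $s\ge\log n$, we may take
$$q=\frac Cs\Big(\frac sn\Big)^{2/k}.$$

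For large $C_1$, the cited theorem applies with $p=d/n$. So the chosen players are covered by $k$-regular subgraphs of $G$ on $s$ vertices each. Two such choices cover all players. Anchor one block per phase and then release the last; by persistence, everyone stays. ∎

## VI. Conclusions

We bounded the budget needed to start a self-sustaining activity from zero participation when players best respond and anchors can be reassigned.

- For $k=3$ and even $k\ge4$, the worst-case budget for igniting the $d$-core is $1+nd^{-k/(k-2)}$, up to powers of $\log d$. With fixed anchors it is of order $n/d$.
- For the same $k$, the exponent $k/(k-2)$ also governs the smallest subgraph of minimum degree $k$ that every graph of average degree $d$ must contain, up to powers of $\log n$.
- For odd $k\ge5$, we determined the exponent on Erdős–Rényi networks only. The worst-case exponent lies between $(k+3)(k-1)/(k^2-5)$ and $k/(k-2)$, and its value remains open.
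- Our campaigns use knowledge of the network, and we have not shown that they can be found in polynomial time. Whether a local rule like that of [1] can attain the same budget is also open.
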